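# Can All the Explanation Scores of a Black-Box Algorithm Be True at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal explanation methods summarize a black-box algorithm by a table of necessity and sufficiency scores, with one row per attribute. The system LEWIS of Galhotra, Pradhan and Salimi fills in this table by assuming that the decision is monotone in each attribute. These assumptions can conflict, because one structural equation may carry the effects of many attributes. Each row can be correct in some causal model that fits the data while no model makes the whole table correct. We study when this happens, for arbitrary decision rules and strictly positive data distributions. (1) Without hidden confounders it never happens: if each row is correct in some model, then all rows are correct in one explicit model. (2) When monotonicity fails, that model still attains all the sharp lower bounds up to a linear error, with the best possible constant. (3) For non-overlapping hidden confounders that allow backdoor adjustment, we give a graphical criterion, exact on diagrams with two isolated attributes. Monotonicity of *all* attributes can consequently be tested with linearly many calls to the algorithm, although testing *one* attribute takes exponentially many. We also obtain sharp recourse guarantees, and a Kahn–Kalai–Linial theorem in which the same attribute is influential in every model that fits the data.

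## 1 Introduction

An audit of a decision-making algorithm usually compares many attributes. LEWIS [8] does so with counterfactual probabilities: how often would the decision change if an attribute were changed and its descendants responded? Data and a causal diagram do not determine these probabilities. They do if raising the attribute never turns an approval into a rejection [19], and LEWIS applies this *monotonicity* assumption to every attribute in turn.

The theory behind each estimate concerns a single cause, whereas the table is read as a description of a single population. This paper asks: **if each row of the table could be true, could the table be true?**

**Example 1.1.** A lender approves a loan when two checks $Y_1,Y_2$ both succeed. The diagram has edges $A\to Y_1$ and $B\to Y_2$, and a hidden variable affects both checks. The attributes $A,B$ are independent fair bits, and

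$$
P(y_1,y_2\mid a,b)=\begin{cases}1/7&\text{if }(y_1,y_2)=(1-a,1-b),\\ 2/7&\text{otherwise.}\end{cases}\tag{1}
$$

LEWIS gives both $A$ and $B$ the necessity and sufficiency score $1/14$.

Each number is possible. Let the hidden variable choose uniformly among seven rules for $(Y_1,Y_2)$: the four constants, $(a,1-b)$, $(0,b)$ and $(1,b)$. This model produces (1) and is monotone in $A$. Replacing the last three rules by $(1-a,b)$, $(a,0)$ and $(a,1)$ also produces (1), and is monotone in $B$.

However, every model that produces (1) satisfies

$$
\mathbb E\big[(Y_1(1)-Y_1(0))\,(Y_2(1)-Y_2(0))\big]=\tfrac27-\tfrac27-\tfrac27+\tfrac17<0.\tag{2}
$$

So for some applicants one check responds positively and the other negatively. Raising $A$ or raising $B$ can then cost them the loan, and one of the two reported scores is wrong.

We show that such a conflict needs a hidden confounder, and we identify the confounders that can cause it.

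**Our contributions.**

1. A **local-to-global theorem** (Section 4.2). On every diagram without hidden confounders, rows that are separately possible are jointly true in the *quantile model*. Neither the algorithm nor the structural equations need be monotone functions.
2. An **optimal stability bound** (Sections 4.2 and 5). In the quantile model, a score exceeds its sharp lower bound by at most a multiple of the unavoidable monotonicity violations among the descendants. The multiple does not depend on the size or depth of the diagram.
3. A **graphical criterion** for the local-to-global property under non-overlapping hidden confounders (Section 4.3).
4. A **complete monotonicity test**, **sharp recourse guarantees**, and an attribute with **certifiable influence** of order $\log n/n$ (Section 4.4).

## 2 Preliminaries

The attributes $\mathbf V=\{X_1,\dots,X_n\}$ have finite, totally ordered domains. The algorithm is any function $f:Dom(\mathbf V)\to\{0,1\}$, and its decision is $O=f(\mathbf V)$. The data distribution $P$ is strictly positive. Ancestors and descendants are always proper.

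| Symbol | Meaning |
|---|---|
| $G$ | acyclic causal diagram on $\mathbf V$ |
| $\mathcal M$ | models compatible with $G$ and $P$ |
| $O_{\mathbf x}$ | decision under the intervention $\mathbf X\leftarrow\mathbf x$ |
| $x^+$ | successor of $x$ in its domain |
| $\eta(X)$ | defect of $X$ (Definition 3.1) |
| $Q$ | quantile model (Definition 3.2) |

**Probabilistic causal models.** A model on $G$ has equations $X=F_X(\mathbf{Pa}(X),U_X)$ [14]. Except in Example 1.1 and Section 4.3, models are *Markovian*: the variables $U_X$ are independent. A model is *compatible* if it induces $P$, and we assume that one exists. A model matters only through the laws of its response functions $F_X(\cdot,U_X)$, which range over finite sets. By compactness, all minima over $\mathcal M$ below are attained.

**Explanation scores.** Take distinct values $\mathbf x,\mathbf x'$ of a set $\mathbf X$, and a context $\mathbf k$. By the consistency rule, each score of [8] has the form

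$$
s(M)=\Pr\nolimits_M(O_{\mathbf x}=1,\ O_{\mathbf x'}=0\mid\Gamma).\tag{3}
$$

The event $\Gamma$ is $\{\mathbf x,O=1,\mathbf k\}$ for necessity, $\{\mathbf x',O=0,\mathbf k\}$ for sufficiency, and $\{\mathbf k\}$ for necessity and sufficiency. We write $\mathrm{NeSuf}_x^{x'}(M)$ for the last score of a single attribute in the empty context.

## 3 Explanations from a Single Causal Model

### 3.1 Consistent Tables

For $x>x'$, LEWIS estimates $\mathrm{NeSuf}_x^{x'}$ by the causal effect $\tau(x,x')=\Pr(O_x=1)-\Pr(O_{x'}=1)$. Every compatible model satisfies

$$
\mathrm{NeSuf}_x^{x'}(M)=\tau(x,x')+\mathrm{NeSuf}_{x'}^{x}(M).\tag{4}
$$

Thus the row of estimates for $X$ is correct in $M$ exactly when $M$ is *monotone in $X$*, meaning that $O_x$ is almost surely non-decreasing in $x$. The other estimates for $X$, in contexts made of non-descendants, are then correct too [8, Proposition 4.2].

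**Definition 3.1.** The *defect* of $X$ is

$$
\eta(X)=\sum_{x<\max Dom(X)}\ \min_{M\in\mathcal M}\mathrm{NeSuf}_x^{x^+}(M),
$$

and $\eta(\mathbf D)=\sum_{X\in\mathbf D}\eta(X)$. An attribute is *admissible* if its defect is zero. The table is *consistent* if some compatible model is monotone in every attribute.

Admissibility allows a different witnessing model for each attribute, and even for each pair of adjacent values.

### 3.2 The Quantile Model

**Definition 3.2.** In the *quantile model* $Q$, the variables $U_X$ are independent and uniform on $(0,1]$, and

$$
X=\min\{x:\ P(X\le x\mid\mathbf{Pa}(X))\ge U_X\}.
$$

This is the classical Knothe–Rosenblatt construction. It is compatible and does not depend on $f$.

**Example 3.3.** Let home ownership $X\in\{0,1\}$ affect savings $Y\in\{0,1,2\}$, and approve when $X+Y\ge2$. Savings have law $(0.2,0.4,0.4)$ for non-owners and $(0.4,0.4,0.2)$ for owners. In $Q$, non-owners are approved when $U_Y>0.6$ and owners when $U_Y>0.4$. So $Q$ is monotone in both attributes, although the equation for $Y$ is decreasing in $X$. Monotonicity here concerns total effects and does not fix the signs of edges.

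## 4 Properties and Algorithms

We first compare $Q$ with an arbitrary model (Section 4.1). We then prove the main theorems (Sections 4.2 and 4.3) and apply them (Section 4.4).

### 4.1 Comparing Causal Models

Fix a topological order $X_1,\dots,X_n$. A *history* $h$ of length $t$ is a value of $(X_1,\dots,X_t)$, and $hx$ extends it by $X_{t+1}=x$. Let $O_h$ be the decision when the first $t$ attributes are set to $h$. It depends only on $U_{t+1},\dots,U_n$. For histories of equal length, put

$$
d_M(h,h')=\Pr\nolimits_M(O_h=1,\ O_{h'}=0).
$$

For values $x,x'$ of $X_{t+1}$, independence of the exogenous variables gives

$$
\mathrm{NeSuf}_x^{x'}(M)=\sum_{h\text{ of length }t}P(h)\,d_M(hx,hx').\tag{5}
$$

Let $\mathcal A_h\subseteq(0,1]^{n-t}$ be the set of noise vectors for which $O_h=1$ in $Q$. Writing $|\cdot|$ for Lebesgue measure, we have $d_Q(h,h')=|\mathcal A_h\setminus\mathcal A_{h'}|$. The space $(0,1]^0$ is one point of measure one.

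We now sort these sets, from the last coordinate to the first. For $t=n$, put $\mathcal B_h=\mathcal A_h$. For $t<n$, put

$$
b_h(w)=\sum_xP(x\mid h)\,\mathbf 1[w\in\mathcal B_{hx}],\qquad
\mathcal B_h=\{(u,w):\ 1-b_h(w)<u\le1\}.
$$

The sorted sets give a lower bound that holds in all compatible models.

**Proposition 4.1.** *Each $\mathcal B_h$ is an increasing set with $|\mathcal B_h|=|\mathcal A_h|$. For every $M\in\mathcal M$ and all histories $h,h'$ of equal length,*

$$
|\mathcal B_h\setminus\mathcal B_{h'}|\le d_M(h,h').\tag{6}
$$

*Proof.* Use backward induction on the length $t$. The case $t=n$ is immediate. For $t<n$, the function $b_h$ is non-decreasing, so $\mathcal B_h$ is increasing. Also

$$
|\mathcal B_h|=\sum_xP(x\mid h)\,|\mathcal B_{hx}|=\sum_xP(x\mid h)\,|\mathcal A_{hx}|=|\mathcal A_h|.
$$

Let $\xi,\xi'$ be the responses of $X_{t+1}$ to $h,h'$ in $M$. By positivity, their laws are $P(\cdot\mid h)$ and $P(\cdot\mid h')$. The pair is independent of $U_{t+2},\dots,U_n$. The induction hypothesis and Jensen's inequality give

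$$
\begin{aligned}
d_M(h,h')&=\mathbb E\,d_M(h\xi,h'\xi')\\
&\ge\mathbb E\int\big(\mathbf 1[w\in\mathcal B_{h\xi}]-\mathbf 1[w\in\mathcal B_{h'\xi'}]\big)_+\,dw\\
&\ge\int\big(b_h(w)-b_{h'}(w)\big)_+\,dw=|\mathcal B_h\setminus\mathcal B_{h'}|.\qquad\square
\end{aligned}
$$

Next, the defects control how much sorting changes the sets. Put $e(h)=|\mathcal A_h\,\triangle\,\mathcal B_h|$.

**Proposition 4.2.** *Let $\mathbf D=\{X_{t+1},\dots,X_n\}$. For histories of length $t$ and every $M\in\mathcal M$,*

$$
\sum_hP(h)\,e(h)\le\eta(\mathbf D),\qquad d_Q(h,h')\le d_M(h,h')+\frac{e(h)+e(h')}2.\tag{7}
$$

*In particular, if $\eta(\mathbf D)=0$, then $d_Q(h,h')\le d_M(h,h')$ for all such $h,h'$.*

*Proof.* We prove the first inequality by backward induction. For $t=n$ we have $e=0$. For $t<n$, let $q(h,u)$ be the value of $X_{t+1}$ in $Q$ at history $h$ and noise $u$. Define

$$
\mathcal C_h=\{(u,w):\ w\in\mathcal B_{h\,q(h,u)}\}.
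$$

The same formula with $\mathcal A$ in place of $\mathcal B$ describes $\mathcal A_h$. Hence $|\mathcal A_h\triangle\mathcal C_h|=\sum_xP(x\mid h)\,e(hx)$.

Suppose $w$ lies in none of the sets $\mathcal B_{hx}\setminus\mathcal B_{hx^+}$. Then $\{x:w\in\mathcal B_{hx}\}$ is an upper set of conditional probability $b_h(w)$. The section of $\mathcal C_h$ at $w$ is therefore $(1-b_h(w),1]$, which is also the section of $\mathcal B_h$. It follows that

$$
e(h)\le\sum_xP(x\mid h)\,e(hx)+\sum_{x<\max}|\mathcal B_{hx}\setminus\mathcal B_{hx^+}|.
$$

Average over $h$. For each $x$ separately, apply (6) and (5) to a model that minimizes $\mathrm{NeSuf}_x^{x^+}$. The last sum then contributes at most $\eta(X_{t+1})$, which completes the induction.

For the second inequality, note that

$$
|\mathcal A_h\setminus\mathcal A_{h'}|\le|\mathcal A_h\setminus\mathcal B_h|+|\mathcal B_h\setminus\mathcal B_{h'}|+|\mathcal B_{h'}\setminus\mathcal A_{h'}|.
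$$

Sorting preserves measure, so the outer terms are $e(h)/2$ and $e(h')/2$. The middle term is bounded by (6). Finally, if $\eta(\mathbf D)=0$, then positivity forces $e(h)=0$ for every $h$. $\square$

### 4.2 Computing All Scores in One Model

The *descendants of a set* $\mathbf X$ are the attributes outside $\mathbf X$ with an ancestor in $\mathbf X$. Call $\mathbf X$ *convex* if none of them is a parent of a member of $\mathbf X$. Every single attribute is convex.

**Theorem 4.3 (Stability).** *Let $\mathbf X$ be convex with descendants $\mathbf D$, and let $\mathbf Z=\mathbf V\setminus(\mathbf X\cup\mathbf D)$. Let $s$ be any score (3) whose context involves only $\mathbf Z$. Put $\delta=\min_{\mathbf z}\min\{P(\mathbf x\mid\mathbf z),P(\mathbf x'\mid\mathbf z)\}$. Then*

$$
0\le s(Q)-\min_{M\in\mathcal M}s(M)\le\frac{\eta(\mathbf D)}{2\delta\,P(\Gamma)}.\tag{8}
$$

*Proof.* The left inequality holds because $Q\in\mathcal M$. By convexity, there is a topological order listing $\mathbf Z$, then $\mathbf X$, then $\mathbf D$. Neither $Q$ nor the defects depend on the choice of topological order. Consistency and independence give

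$$
P(\Gamma)\,s(M)=\sum_{\mathbf z\text{ extending }\mathbf k}\omega(\mathbf z)\,d_M(\mathbf{zx},\mathbf{zx}'),
$$

where $\omega(\mathbf z)$ is $P(\mathbf z,\mathbf x)$, $P(\mathbf z,\mathbf x')$ or $P(\mathbf z)$, according to the score. In each case $\delta\,\omega(\mathbf z)\le\min\{P(\mathbf{zx}),P(\mathbf{zx}')\}$. By (7),

$$
P(\Gamma)\big(s(Q)-s(M)\big)\le\frac1{2\delta}\sum_{\mathbf z}\big[P(\mathbf{zx})\,e(\mathbf{zx})+P(\mathbf{zx}')\,e(\mathbf{zx}')\big]\le\frac{\eta(\mathbf D)}{2\delta}.\qquad\square
$$

**Theorem 4.4 (Local to global).** *For every Markovian diagram, the following are equivalent:*

1. *every attribute is admissible;*
2. *the table is consistent;*
3. *$Q$ is monotone in every attribute.*

*Proof.* Statement 3 implies statement 2, which implies statement 1. Under statement 1, the bound (8) gives $\mathrm{NeSuf}_x^{x^+}(Q)=\min_M\mathrm{NeSuf}_x^{x^+}(M)=0$ for every attribute and every $x$. $\square$

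**Remark 4.5.** Adding edges to $G$ acyclically does not change $Q$, so it cannot repair an inconsistent table. Also, if some orders on the domains make the table consistent, then so does ordering each domain by $\Pr(O_x=1)$. Indeed, in a monotone model, values with equal approval rates have almost surely equal decisions.

### 4.3 Hidden Confounders

Now partition the attributes into *groups*. The members of a group $g$ share one exogenous variable $U_g$, and these variables are independent across groups. Such models are called quasi-Markovian [21]. We assume:

> (∗) No attribute is in the same group as one of its descendants.

Under (∗), the non-descendants of each attribute form a backdoor set, so the estimates of LEWIS apply. Definition 3.1 is unchanged.

A *root* is an attribute with no parent in $\mathbf V$. An attribute is *isolated* if it has no edges and is alone in its group. A diagram is *local-to-global* if, for all domains, all positive $P$ and all $f$, admissibility of every attribute implies consistency.

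**Definition 4.6.** A group is *critical* if it has at least two non-root members and its members have at least two ancestors in total.

**Theorem 4.7.** *Let $G$ satisfy (∗).*

*(a) If $G$ has no critical group, it is local-to-global.*

*(b) If $G$ has a critical group and two isolated attributes, it is not.*

*Proof of (a).* Let $\mathbf R_g$ and $\mathbf S_g$ be the roots and non-roots of $g$. If $|\mathbf S_g|=1$, call its member *ordinary*. If $|\mathbf S_g|\ge2$, call $g$ *special*. In a special group, all non-roots have the same single parent $A_g$, which is a root. Hence every child of a non-root is ordinary.

By (∗), the parents $\mathbf{Pa}_g$ of the members of $g$ are independent of $U_g$. So a model is compatible exactly when, for every $g$ and $\mathbf{pa}_g$, the response $(\mathbf R_g,\mathbf S_g(\mathbf{pa}_g))$ has law $P(\mathbf r_g)P(\mathbf s_g\mid\mathbf r_g,\mathbf{pa}_g)$. The distribution $P$ is the product of these laws.

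*Construction.* Suppose every attribute is admissible, and fix a witness for each pair of adjacent values. Build a model $M^*$ by drawing $\mathbf R_g$ from $P$ as part of $U_g$, and continuing as follows.

- For an ordinary attribute, use the quantile function of $P(\cdot\mid\mathbf r_g,\mathbf{pa}_g)$, evaluated at a fresh uniform variable. Here $\mathbf r_g$ is the drawn value.
- For a special group, given $\mathbf R_g$, draw the responses $(\mathbf S_g(a))_a$ as a Markov chain in $a$. Give each pair $(\mathbf S_g(a),\mathbf S_g(a^+))$ the conditional law it has in the witness for the values $a,a^+$ of $A_g$.

The chain exists because all witnesses have the same one-value marginals. The model $M^*$ is compatible.

*An auxiliary Markovian diagram.* Let $G^+$ list the non-ordinary attributes first and join them completely. Give each ordinary attribute its parents in $G$ together with the roots of its group. The product formula shows that $P$ factorizes over $G^+$. Let $Q^+$ be the quantile model of $G^+$.

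Each compatible model $M$ on $G$ gives a compatible Markovian model $M^+$ on $G^+$. Use quantile equations for the non-ordinary attributes. For an ordinary attribute $Y\in g$, use $F_Y(\mathbf{pa}_g,U_g^{\mathbf r_g})$. Its private noise is a family $(U_g^{\mathbf r})_{\mathbf r}$, where $U_g^{\mathbf r}$ has the law of $U_g$ given $\mathbf R_g=\mathbf r$.

Fix an attribute $X$ and values $x,x^+$. Let $\mathbf D$ be the set of its ordinary descendants in $G$. This set is closed under descendants in both diagrams, so it comes last in some topological order of $G^+$. Let $H,H'$ be the values of $\mathbf V\setminus\mathbf D$ under $X\leftarrow x$ and $X\leftarrow x^+$.

If a group $g$ meets $\mathbf D$, then $X\notin g$ by (∗). The pair $(H,H')$ depends on $U_g$ only through $\mathbf R_g$, whose natural value appears in both $H$ and $H'$. Given $(H,H')$, these variables $U_g$ are therefore independent, with the laws of $U_g^{\mathbf r_g}$. Consequently

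$$
\mathrm{NeSuf}_x^{x^+}(M)=\mathbb E_M\,d_{M^+}(H,H'),\qquad
\mathrm{NeSuf}_x^{x^+}(M^*)=\mathbb E_{M^*}\,d_{Q^+}(H,H').\tag{9}
$$

*Comparison.* If $X$ is ordinary, then $\mathbf D$ is its full set of descendants in both diagrams. By (5), the first expectation in (9) is then $\mathrm{NeSuf}_x^{x^+}(M^+)$. Thus every ordinary attribute is admissible on $G^+$. For arbitrary $X$, Proposition 4.2 now gives $d_{Q^+}\le d_{M^+}$ on all pairs of values of $\mathbf V\setminus\mathbf D$.

Let $M$ be the witness for $x,x^+$. The pair $(H,H')$ has the same law in $M$ and $M^*$. Indeed, the non-descendants of $X$ have law $P$ in both. Given them, the pairs $(\mathbf S_g(x),\mathbf S_g(x^+))$ of the special groups with $A_g=X$ are independent, and their conditional laws agree by construction. So (9) gives

$$
\mathrm{NeSuf}_x^{x^+}(M^*)\le\mathrm{NeSuf}_x^{x^+}(M)=0.\qquad\square
$$

*Proof of (b).* Let $g$ be critical, and let $J_1,J_2$ be isolated. We choose distinct $Y_1,Y_2\in\mathbf S_g$ and distinct ancestors $A,B$. These six attributes are binary, and all others have one-point domains. The attributes $A,B,J_1,J_2$ are independent and fair. Put

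$$
\psi(y_1,y_2)=(y_1\wedge J_1)\vee(y_2\wedge J_2).
$$

By (∗), neither $A$ nor $B$ belongs to $g$, and neither $Y_i$ is a parent of any of the six. In both cases below, every model is therefore monotone in $Y_1,Y_2,J_1,J_2$.

*Case 1: the members of $\mathbf S_g$ have at least two parents in total.* We can then choose edges $A\to Y_1$ and $B\to Y_2$ with $A\ne B$ and $Y_1\ne Y_2$, since otherwise all the parent sets would be the same singleton. Use the law (1) and $O=\psi(Y_1,Y_2)$. The models of Example 1.1 show that $A$ and $B$ are admissible.

Suppose a compatible model is monotone in both. It may use additional edges, so write its responses as $Y_i(a,b)$. By symmetry, assume that $B$ is not a parent of $A$. Conditioning on $A$ and on $(J_1,J_2)=(1,0)$ or $(0,1)$, monotonicity in $B$ gives $Y_i(a,0)\le Y_i(a,1)$ almost surely. Since $\mathbb E\,Y_1(a,b)=(3+a)/7$, the response $Y_1$ does not depend on $b$.

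Let $B_a$ be the value of $B$ under $A\leftarrow a$. Each $B_a$ is fair, and $(B_0,B_1)$ is independent of $U_g$. Monotonicity in $A$ gives $Y_i(0,B_0)\le Y_i(1,B_1)$. So $Y_1$ is non-decreasing in $a$. Averaging over $(B_0,B_1)$ also gives

$$
Y_2(0,0)+Y_2(0,1)\le Y_2(1,0)+Y_2(1,1).
$$

The two sides have equal means, so they are almost surely equal. A non-decreasing pair of bits is determined by its sum, so $Y_2$ does not depend on $a$. Now (2) applies, with both factors non-negative. This is a contradiction.

*Case 2: all members of $\mathbf S_g$ have the same single parent $B$.* Since $g$ is critical, $B$ has a parent $A$. Let $P$ be uniform. Put $O=\psi(Y_1,Y_2)$ if $A=0$, and $O=\psi(Y_2,Y_1)$ if $A=1$.

The model in which all attributes ignore their parents is a witness for $B$. For $A$, take independent fair bits $E,E_1,E_2$ and let $B=A\oplus E$. Let $(Y_1,Y_2)$ be $(E_1,E_2)$ if $B=0$, and $(E_2,E_1)$ if $B=1$. The two swaps cancel, so $O$ does not respond to $A$.

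In any compatible model monotone in $B$, conditioning on $A=0$ and on $J_1,J_2$ gives $Y_i(0)\le Y_i(1)$. Equal means force equality, so $(Y_1,Y_2)$ does not respond to $A$. Raising $A$ then reverses an approval whenever $(Y_1,Y_2)=(J_1,J_2)=(1,0)$. $\square$

### 4.4 Computing Tests, Recourse and Certificates

We return to Markovian diagrams and treat $P$ as known.

**Testing the table.** Draw $N=\lceil\varepsilon^{-1}\ln(1/\beta)\rceil$ independent noise vectors of $Q$. For each, compute $O_x$ for every value of every attribute. Reject if raising some attribute reverses an approval.

**Proposition 4.8.** *The test calls $f$ at most $N\sum_X|Dom(X)|$ times. It almost surely accepts if every attribute is admissible. It rejects with probability at least $1-\beta$ if, in every compatible model, some estimate $\tau(x,x')$ with $x>x'$ is wrong by more than $\varepsilon$.*

*Proof.* The count is immediate, and acceptance follows from Theorem 4.4. Under the last hypothesis, (4) applied to $Q$ shows that each draw reveals a violation with probability greater than $\varepsilon$. $\square$

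A rejection therefore shows that some fixed row is wrong in *every* compatible model, although the test simulates only one model.

**Counterfactual recourse.** The recourse algorithm of [8] requires an action on a set $\mathbf A$ to have sufficiency at least $\alpha$, given the non-descendants of $\mathbf A$. It enforces this through a lower bound. Theorem 4.3 gives the exact condition.

**Corollary 4.9.** *Let $\mathbf A$ be convex, with admissible descendants. An action on $\mathbf A$ meets the sufficiency constraint in every compatible model if and only if it meets it in $Q$.*

The action itself need not have a monotone effect. For example, let $A$ have children $Y_1,Y_2$, and let $O=Y_1\vee Y_2$. Suppose the probabilities of $Y_1=0$ and $Y_2=0$ are $(\varepsilon,\frac12)$ when $A=0$ and $(\frac12,\varepsilon)$ when $A=1$, where $0<\varepsilon<\frac12$. Raising $A$ leaves the approval rate unchanged, so the lower bounds of [8, 19] are zero. In $Q$, a rejected applicant with $A=0$ has $U_{Y_1}\le\varepsilon$ and $U_{Y_2}\le\frac12$, and stays rejected exactly when $U_{Y_2}\le\varepsilon$. The sharp guarantee is thus $1-2\varepsilon$.

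**Certifying influence.** We use the following theorem of Bourgain, Kahn, Kalai, Katznelson and Linial [5]. For a measurable subset of $[0,1]^n$, let $I_i$ be the measure of the lines in direction $i$ on which its indicator is not constant. If the set has measure $p$, then $\max_iI_i\ge c\,p(1-p)\log n/n$, for an absolute constant $c>0$.

Applied to one model at a time, this yields an influential attribute that may change with the model. The sorted sets remove that dependence, with no admissibility assumption.

**Proposition 4.10.** *Let all attributes be binary, and let $p=P(O=1)$. Some attribute has values $x\ne x'$ with*

$$
\min_{M\in\mathcal M}\mathrm{NeSuf}_x^{x'}(M)\ge\frac c2\,p(1-p)\,\frac{\log n}n.
$$

*Proof.* The set $\mathcal B_\emptyset$ is increasing and has measure $p$. Let $m_i(u)$ be the measure of its slice at $u_i=u$, so that $I_i=m_i(1)-\lim_{u\downarrow0}m_i(u)$. Integrating out the first $i-1$ coordinates gives

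$$
m_i(u)=\sum_{h\text{ of length }i-1}P(h)\,\big|\{w:b_h(w)>1-u\}\big|.
$$

Each set on the right lies between $\mathcal B_{h0}\cap\mathcal B_{h1}$ and $\mathcal B_{h0}\cup\mathcal B_{h1}$. By (5) and (6), the scores of $X_i$ satisfy

$$
I_i\le\sum_hP(h)\,|\mathcal B_{h0}\triangle\mathcal B_{h1}|\le\min_M\mathrm{NeSuf}_1^0(M)+\min_M\mathrm{NeSuf}_0^1(M).
$$

Now apply the theorem of [5]. $\square$

The order $\log n/n$ is optimal, by the tribes function [4] on a diagram without edges. Stratifying the Tian–Pearl bound by all non-descendants [12] does not reach it. To see this, take a chain of $n=k+2^k$ bits with uniform $P$, and let the first $k$ bits select which later bit is the decision. The stratified bound is zero for the first $k$ attributes and at most $2^{-k}\le2/n$ for the rest.

## 5 Worst-Case Instances

We examine the limits of these results on explicit instances. **Q1:** Can another model improve the stability bound? **Q2:** How much damage can one inadmissible attribute do? **Q3:** Can one attribute be tested as cheaply as the whole table?

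Arithmetic on bits is modulo 2. Suppose a bit $Y$ has one binary parent $X$ and is fair for both values of $X$. Then the response pairs $01$ and $10$ are equally likely, as are $00$ and $11$. Its compatible equations are therefore exactly

$$
Y=WX+E,\qquad E\text{ fair and independent of the bit }W,\tag{10}
$$

where the law of $W$ is arbitrary.

### 5.1 Optimality of the Stability Bound

**Proposition 5.1.** *Let $0<\delta\le\frac12$, and let $\eta_1,\dots,\eta_r>0$ have sum less than $\delta$. There is an instance with binary attributes $A,B$, whose descendants have nonzero defects $\eta_1,\dots,\eta_r$, with the following properties for $\mathrm{NeSuf}_1^0$. The upper bound (8) is an equality for $A$. No compatible model in place of $Q$ satisfies it for both $A$ and $B$ once its right side is multiplied by $\lambda<1/(1+2\delta)$.*

*Proof.* Take edges $A\to B$ and $B\to C_i$ for $i\le r$, and an isolated attribute $T\in\{0,\dots,r\}$. Under $P$, all attributes are independent, $B$ and the $C_i$ are fair bits, $P(A=1)=\delta$, and $P(T=i)=\eta_i/\delta$ for $i\ge1$. Put $\pi=P(T\ne0)$. Let $O=A+C_T$ if $T\ne0$, and $O=0$ otherwise. Then $\eta(C_i)=P(T=i,A=1)=\eta_i$.

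By (10), write $B=WA+E$ and $C_i=W_iB+E_i$. Both $A$ and $B$ have causal effect zero, so each score is half the probability that flipping the attribute flips $O$. Given $T\ne0$, flipping $A$ flips $O$ exactly when $WW_T=0$, and flipping $B$ does so exactly when $W_T=1$. Each score can thus be zero, but their sum is always at least $\pi/2$.

For both attributes $\eta(\mathbf D)=\delta\pi$. The right side of (8) is $\pi/2$ for $A$ and $\delta\pi$ for $B$. In $Q$ all the $W$'s vanish, so $A$ has score $\pi/2$. A model satisfying both scaled bounds needs $\lambda(\pi/2+\delta\pi)\ge\pi/2$. $\square$

Letting $\delta\to0$ shows that no choice of a single model, even one depending on $f$, improves the constant in (8).

### 5.2 One Inadmissible Attribute

**Proposition 5.2.** *For every even $m$, there is an instance on the chain $A_1\to\dots\to A_m\to C$ in which each $A_i$ is admissible and has estimate zero. Yet in every compatible model, the average of their scores $\mathrm{NeSuf}_1^0$ is at least $\frac14(1-3/m)$.*

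*Proof.* Let $\mathbf A=(A_1,\dots,A_m)$ and $C$ be independent and uniform on $\{0,1\}^m$. Put $Z=\mathbf A+C$ and

$$
O=\varphi(Z)=Z_1Z_2+Z_3Z_4+\dots+Z_{m-1}Z_m.
$$

Write $1_{[i,k]}$ for the indicator vector of an interval. Take $A_k=A_{k-1}+E_k$ for $k\ge2$ and $C=A_m1_{[i,m]}+E$, with uniform noise. In this model $Z$ does not respond to $A_i$. So $A_i$ is admissible and has causal effect zero.

Now take any compatible model. Condition on the bits $W_2,\dots,W_m$ of (10) and on the responses $C(0),C(1)$. The vector $\mathbf A$ remains uniform. Flipping $A_i$ adds a fixed vector $v_i$ to $Z$. This vector is either $1_{[i,k]}$ with $i\le k<m$, or $1_{[i,m]}+C(0)+C(1)$.

Given also $A_m$, the coordinates $Z_1,\dots,Z_{m-1}$ are uniform and $Z_m$ is fixed. The function $\varphi(z+v)+\varphi(z)$ is affine in $z$. It involves one of the first $m-1$ coordinates unless $v\in\{0,1_{[m-1,m-1]}\}$.

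A vector of the first kind is exceptional only for $i=m-1$. Vectors of the second kind are distinct, so at most two of them are exceptional. For at least $m-3$ indices, therefore, $O$ flips with conditional probability $\frac12$. Each score is half the flip probability, which proves the bound. $\square$

### 5.3 Testing a Single Attribute

**Proposition 5.3.** *Let $G$ have edges $X\to Y_i$ for $i\le k$, with binary attributes and uniform $P$. Distinguishing $\eta(X)=0$ from $\eta(X)\ge\frac15$ with success probability $\frac23$ requires $\Omega(2^{k/2})$ calls to $f$.*

*Proof.* By (10),

$$
\eta(X)=\min_{w\in\{0,1\}^k}2^{-k}\,\#\{y:\ f(0,y)=1,\ f(1,y+w)=0\}.
$$

For a uniformly random $f$, Hoeffding's inequality and a union bound give $\eta(X)\ge\frac15$ with probability at least $1-2^ke^{-2^k/200}$. Alternatively, choose $f(0,\cdot)$ and $w$ uniformly and set $f(1,y+w)=f(0,y)$. Then $\eta(X)=0$.

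We finish with the usual collision argument [18]. Fix a deterministic procedure and a transcript with $q$ distinct queries. The transcript has probability $2^{-q}$ under the first distribution. At most $q^2$ shifts $w$ link two of its queries, so its probability under the second is at least $2^{-q}(1-q^22^{-k})$. The two transcript laws are thus within $q^22^{-k}$ in total variation. Averaging extends this bound to randomized procedures. $\square$

## 6 Related Work and Discussion

**Probabilities of causation.** The scores and the attribute-by-attribute table come from Galhotra, Pradhan and Salimi [8], who build on Tian and Pearl [19]. Later work adds covariates and mediators [12], proves sharp bounds for multi-valued variables [17], and studies when data refute monotonicity for one treatment [13]. General diagrams can be handled by polynomial programming over response functions [6, 21, 22], with programs that can be exponentially large. To our knowledge, the passage from separate to joint monotonicity of total effects has not been studied.

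The closest result is due to Zhou and Sun [23]. For one complete factual record in a Markovian model, they show that all locally feasible conditional response laws can be realized together, and they derive sharp bounds. They also show that monotone mechanisms attain the lower bound for binary variables and the all-ones record. Our scores average over many records, whose demands on a shared equation can conflict, as Proposition 5.2 shows.

**Monotone mechanisms.** Signed diagrams [20] and recent identification results [10, 11] put monotonicity constraints on individual equations. Our hypothesis concerns only the final decision (Example 3.3), and each comparison may have its own model. Fill and Machida [7] showed that pairwise monotone couplings on partially ordered sets need not combine into one. That phenomenon underlies Theorem 4.7(b), since a confounded pair acts as one partially ordered attribute. Example 1.1 uses the diagram of a Bell experiment [3].

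**Quantile couplings and sorting.** Quantile-preserving counterfactuals have been used in fairness [15]. In causal optimal transport, the Knothe–Rosenblatt coupling is known to be optimal for suitable costs under stochastic monotonicity conditions on the transition kernels [1, 2, 16]. Proposition 4.1 uses a similar backward induction, but we impose no such condition and we quantify the loss when optimality fails. Coordinate-wise sorting is a standard tool for influences and monotonicity testing [5, 9]. What we add is that sorting in reverse causal order gives a lower bound for every compatible model, at a cost that can be charged to a different model at each step.

**Assumptions and limitations.** A consistent table is one that the data cannot refute, and it may still be false. We assume a deterministic algorithm and a known, strictly positive distribution, and we do not analyze estimation error. Our contexts exclude descendants of the changed attributes, so scores conditioned on a complete record are not covered in general. Theorem 4.7 leaves open overlapping confounders, diagrams that violate (∗), and diagrams with a critical group but fewer than two isolated attributes.
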